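Claude

*Autonomous unpublished manuscript*

Research Article

# Mixed Variational-Like Inequalities for Fuzzy Mappings without Reflexivity: Lipschitz, Hölder and Cocoercive Operators

The mixed variational-like inequality problem for fuzzy mappings (FMVLIP) is considered on a closed convex subset $K$ of an arbitrary real Banach space, with an additive Lipschitz mapping $\eta$, a continuous skew-symmetric bifunction and the usual convexity conditions. For a Lipschitz, uniformly $\eta$-monotone operator, a solution exists whatever the modulus of monotonicity, provided that $K$ has an interior point or the space has type 2. Without either condition, existence holds for monotonicity of order $p<4$ and can fail for $p=4$. For ordinary variational inequalities, we determine exactly which combinations of a monotonicity modulus, a Hölder exponent and an order of cocoercivity guarantee existence on all closed convex sets. If the existence hypotheses hold and the bifunction is also weakly or uniformly continuous, an auxiliary principle algorithm with vanishing steps converges strongly.

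## 1. Introduction

The existence theory of variational inequalities goes back to Hartman and Stampacchia [1], and Chang and Zhu [2] carried it over to fuzzy mappings. For variational-like inequalities, solutions are usually approximated by the auxiliary principle technique [3, 4]. In Hilbert spaces, Huang and Deng [5] applied this technique to set-valued problems, and Chang et al. [6] to fuzzy ones. Kumam and Petrot [7] then proved existence and strong convergence for the FMVLIP in a reflexive Banach space. Their feasible set has an interior point, and their operator is cocoercive in one argument and Lipschitz and strongly monotone in the other.

Much weaker monotonicity conditions are known to suffice when some compactness is available. We mention Yao [8] for pseudomonotone operators, Costea et al. [9] for set-valued variational-like inequalities, and Muu and Quy [10] for strongly pseudomonotone equilibrium problems in Hilbert spaces. Outside reflexive spaces, the results known to us obtain compactness from an assumption, such as a compact feasible set [9] or a complementary system of spaces [11]. Minimization problems are different, since a bounded closed convex set that carries a bounded uniformly convex function is automatically super weakly compact [12, 13]. That theorem is the closest precedent for our work, but it does not apply to operators without a potential.

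In this paper we derive the compactness from the operator itself. As a result, reflexivity can be deleted from the existence theorem of [7] in two ways. If the interior point is kept, strong monotonicity can be replaced by uniform monotonicity with an arbitrary modulus. If the interior point is deleted too, the exponent 2 can still be replaced by any $p<4$, and the bound 4 is sharp.

More generally, for ordinary variational inequalities with a $\nu$-Hölder operator that is cocoercive of order $q\ge3$, the critical exponent is
$$\max\Big\{3,\ 2+2\nu,\ \frac{2q}{q-2}\Big\},$$
while every modulus is admissible when $q<3$. The same compactness provides a kernel for the auxiliary problem, whose existence is a hypothesis in [7]. It leads to a strongly convergent algorithm when the bifunction is weakly or uniformly continuous.

## 2. Preliminaries

Let $E$ be a real Banach space with dual $E^*$, and let $K\subset E$ be nonempty, closed and convex. We write $H$ for the Hausdorff metric on the nonempty bounded closed subsets of $E^*$. The letter $C$ denotes positive constants that may change from line to line.

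A fuzzy mapping $T$ assigns to each $u\in K$ a function $T_u:E^*\to[0,1]$. We fix two fuzzy mappings $T,A$ and level functions $b_T,b_A:K\to[0,1]$. As in [7], the cut sets
$$\widetilde T(u)=\{x:T_u(x)\ge b_T(u)\},\qquad \widetilde A(u)=\{y:A_u(y)\ge b_A(u)\}$$
are supposed nonempty, bounded and closed. Given $N:E^*\times E^*\to E^*$, $\eta:K\times K\to E$ and $\varphi:K\times K\to\mathbb R$, the FMVLIP asks for $u\in K$, $x\in\widetilde T(u)$ and $y\in\widetilde A(u)$ such that
$$\langle N(x,y),\eta(v,u)\rangle+\varphi(u,v)-\varphi(u,u)\ge0,\quad\forall v\in K.\tag{2.1}$$

Two special cases should be noted.

(1) If $T_u,A_u$ are characteristic functions and both levels equal 1, then (2.1) is a set-valued problem of the kind treated in [5].

(2) If moreover $\widetilde A(u)=\{F(u)\}$, $N(x,y)=y$, $\eta(v,u)=v-u$ and $\varphi=0$, we obtain the ordinary variational inequality
$$\text{find }u\in K\text{ such that }\langle F(u),v-u\rangle\ge0,\quad\forall v\in K.\tag{2.2}$$

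**Definition 2.1.** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0. Below, $u,v$ range over $K$, $\xi$ over $N(\widetilde T(u)\times\widetilde A(u))$, and $\zeta$ over $N(\widetilde T(v)\times\widetilde A(v))$. We call $N$

(i) *$\eta$-monotone with modulus $\omega$* if $\langle\xi-\zeta,\eta(u,v)\rangle\ge\omega(\|u-v\|)$, and *of order $p$* if $\omega(t)=\beta t^p$ with $\beta>0$;

(ii) *$\eta$-pseudomonotone with modulus $\omega$* if $\langle\xi,\eta(v,u)\rangle\ge0$ implies $\langle\zeta,\eta(v,u)\rangle\ge\omega(\|u-v\|)$;

(iii) *$\nu$-Hölder*, where $0<\nu\le1$, if $\|\xi-\zeta\|\le\alpha\|u-v\|^\nu$, and *Lipschitz* if $\nu=1$;

(iv) *$\eta$-cocoercive of order $q\ge2$* if $\langle\xi-\zeta,\eta(u,v)\rangle\ge\tau\|\xi-\zeta\|^q$.

Conditions (iii) and (iv) are required only on bounded subsets of $K$, and $\alpha,\tau>0$ may depend on the subset.

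**Assumption 2.2.**

(a) $\eta(u,v)=\eta(u,z)+\eta(z,v)$ and $\|\eta(u,v)\|\le\delta\|u-v\|$ for all $u,v,z\in K$.

(b) $N$ is $\nu$-Hölder for some $\nu\in(0,1]$.

(c) The function $v\mapsto\langle N(x,y),\eta(v,u)\rangle$ is convex whenever $x\in\widetilde T(u)$ and $y\in\widetilde A(u)$.

(d) $\varphi$ is continuous, convex in its second variable, and skew-symmetric, that is, $\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0$.

**Remark 2.3.** Taking $u=v$ in (b) shows that $F(u)=N(x,y)$ does not depend on the choice of $x\in\widetilde T(u)$ and $y\in\widetilde A(u)$. The hypotheses of [7] have the same effect. Put
$$f(u,v)=\langle F(u),\eta(v,u)\rangle,\qquad \Phi(u,v)=f(u,v)+\varphi(u,v)-\varphi(u,u).$$
Both functions are continuous, convex in $v$ and zero on the diagonal. By (a) and (d),
$$\Phi(u,v)+\Phi(v,u)\le f(u,v)+f(v,u)=-\langle F(u)-F(v),\eta(u,v)\rangle,\tag{2.3}$$
$$\begin{aligned}f(u_1,u_2)+f(u_2,u_3)+f(u_3,u_1)={}&\langle F(u_2)-F(u_1),\eta(u_3,u_2)\rangle\\&+\langle F(u_3)-F(u_1),\eta(u_1,u_3)\rangle.\end{aligned}\tag{2.4}$$
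By (2.3), condition (i) of Definition 2.1 implies (ii). If $w=(u+v)/2$, convexity shows that $f(w,u)\ge0$ or $f(w,v)\ge0$. Hence (ii) gives
$$\min\{f(u,w),f(v,w)\}\le-\omega(\|u-v\|/2).\tag{2.5}$$

A bounded closed convex set $D\subset E$ is *super weakly compact* if its ultrapowers are relatively weakly compact. Such a set is weakly compact. A function $\psi$ is *uniformly convex on $D$* if, for every $\varepsilon>0$,
$$\inf\Big\{\tfrac12\psi(u)+\tfrac12\psi(v)-\psi\big(\tfrac{u+v}2\big):u,v\in D,\ \|u-v\|\ge\varepsilon\Big\}>0.$$
The space $E$ has *type 2* if $\mathbb E\|\sum\epsilon_iz_i\|^2\le C\sum\|z_i\|^2$ for all finite families $(z_i)$, where the $\epsilon_i$ are independent random signs. Spaces of type 2 need not be reflexive [14].

**Lemma 2.4** (see [12] and [13, Proposition 2.1, Theorem 3.8]). *Let $D\subset E$ be bounded, closed and convex.*

(i) *If $D$ is super weakly compact, then $E$ has an equivalent norm whose square is uniformly convex on $D$.*

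(ii) *Otherwise there is $\theta>0$ such that, for every $n$, some $z_1,\dots,z_n\in D$ and $z_1^*,\dots,z_n^*$ in the unit ball of $E^*$ satisfy $\langle z_k^*,z_i\rangle=\theta$ for $k\le i$ and $\langle z_k^*,z_i\rangle=0$ for $k>i$.*

The next lemma applies the method of Brunel and Sucheston [15] to these James sequences.

**Lemma 2.5.** *In case* (ii) *of Lemma 2.4, there is a seminorm $\|\cdot\|_\circ\le C\|\cdot\|_1$ on the finitely supported real sequences with the following properties.*

(i) *It is unchanged when the entries are relocated without changing their order.*

(ii) *If $\sum a_i=0$, then $\|a\|_\circ\ge\theta\max_k|\sum_{i\le k}a_i|$.*

(iii) *For all $n$ and $\varepsilon>0$ there are $z_1,\dots,z_n\in D$ with $\big|\,\|\sum a_iz_i\|-\|a\|_\circ\big|\le\varepsilon\|a\|_1$ for $a\in\mathbb R^n$.*

(iv) *Suppose that $E$ has type 2. If $a^1,a^2,\dots$ are finitely many vectors with successive supports, each with zero sum, then $\|\sum a^l\|_\circ^2\le C\sum\|a^l\|_1^2$. Also $\mathbb E\|\gamma\|_\circ^2\le CL$ for a standard Gaussian vector $\gamma\in\mathbb R^L$.*

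*Proof.* By a diagonal argument, a subsequence of the seminorms $a\mapsto\|\sum_{i\le n}a_iz_i\|$ from Lemma 2.4(ii) converges pointwise to a seminorm $P$. By the Brunel–Sucheston theorem, the unit vectors have a subsequence $(e_i')$ for which
$$\|a\|_\circ=\lim_{i_1\to\infty,\ i_1<\dots<i_n}P\Big(\sum_k a_ke'_{i_k}\Big)$$
exists for all $a$. Properties (i) and (ii) follow. Both limits are uniform on bounded subsets of $\mathbb R^n$, which gives (iii).

For (iv), use (i) to put $a^l$ on consecutive places followed by $j$ empty places, and average $j$ consecutive translates of it. Since $a^l$ has zero sum, the average has $\ell_1$-norm $O(1/j)$. Thus deleting a summand does not increase the seminorm, and so $\|\sum a^l\|_\circ\le2\|\sum\pm a^l\|_\circ$ for all signs. The type 2 inequality passes to $\|\cdot\|_\circ$ by (iii), and the first assertion follows. The second follows by conditioning on the absolute values of the coordinates of $\gamma$. □

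We also need the standard existence result on weakly compact sets.

**Lemma 2.6.** *Let $D$ be nonempty, convex and weakly compact. Let $\Psi:D\times D\to\mathbb R$ be continuous, convex in the second variable and zero on the diagonal, and suppose that $\Psi(u,v)\ge0$ implies $\Psi(v,u)\le0$. Then some $u\in D$ satisfies $\Psi(u,v)\ge0$ for all $v\in D$.*

*Proof.* The sets $G(v)=\{u\in D:\Psi(v,u)\le0\}$ are weakly compact. A convex combination $u$ of $v_1,\dots,v_k$ has $\Psi(u,v_i)\ge0$ for some $i$, and so lies in $G(v_i)$. Fan's KKM lemma [16] gives $u\in\bigcap_vG(v)$. For $u_t=u+t(v-u)$ with $0<t<1$, convexity and $\Psi(u_t,u)\le0$ yield $\Psi(u_t,v)\ge0$. Let $t\to0$. □

The last lemma explains the role of an interior point. The exchange of coordinates in its proof is the device behind the covariance identity of Chatterjee [17].

**Lemma 2.7.** *Let Assumption 2.2 hold, and let $N$ be Lipschitz and $\eta$-pseudomonotone with some modulus $\omega$. If $K$ has an interior point, then $E$ has type 2.*

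*Proof.* After a translation, $K$ contains the closed ball of radius $3\varrho$ about 0. On this ball $f$ is Lipschitz in both variables. We claim that there is $\varepsilon_0>0$ with
$$\max\{|f(u,v)|,|f(v,u)|\}\ge\varepsilon_0\quad\text{if }\|u\|,\|v\|\le\varrho\le\|u-v\|.\tag{2.6}$$
Put $w=(u+v)/2$ and $\omega_0=\omega(\varrho/2)$. By (2.5) we may assume that $f(u,w)\le-\omega_0$. Let $v'=v+s(v-w)$, where $s\in(0,1]$ is independent of $u,v$ and so small that $|f(v',u)-f(v,u)|\le\omega_0/2$. By convexity, $f(u,v')\ge(1+s)f(u,v)+s\omega_0$. If $f(u,v)\ge-s\omega_0/2$, this is nonnegative, so $f(v',u)\le-\omega_0$ and $f(v,u)\le-\omega_0/2$. Thus (2.6) holds with $\varepsilon_0=s\omega_0/2$.

Let $P$ be the radial retraction onto the ball of radius $\varrho$. It is odd and 2-Lipschitz. Given $z_1,\dots,z_n\in E$, put $\varsigma^2=\sum\|z_i\|^2$, $U=P(\sum\epsilon_iz_i)$ and $U'=P(\sum\epsilon_i'z_i)$, with all signs independent. The Efron–Stein inequality gives $\operatorname{Var}f(U,U')\le C\varsigma^2$.

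Define $U_i$ by priming the first $i$ signs in $U$, and $U^{(i)}$ by priming only the $i$th. Exchanging $\epsilon_i$ and $\epsilon_i'$ exchanges $U_i$ and $U_{i-1}$. Therefore
$$\begin{aligned}\mathbb Ef(U,U')&=\sum_i\mathbb E\langle F(U),\eta(U_i,U_{i-1})\rangle\\&=\frac12\sum_i\mathbb E\langle F(U)-F(U^{(i)}),\eta(U_i,U_{i-1})\rangle=O(\varsigma^2).\end{aligned}$$
By (2.6) and Chebyshev's inequality, $\mathbb P(\|U-U'\|\ge\varrho)\le C\varsigma^2$ for $\varsigma\le1$, and this bound is trivial for $\varsigma>1$.

If $\|U\|=\varrho$, then one of $\|U\pm U'\|$ is at least $\varrho$. As $U'$ is symmetric, we obtain $\mathbb P(\|\sum\epsilon_iz_i\|\ge\varrho)\le C\varsigma^2$. Rescaling the $z_i$ gives $\mathbb P(\|\sum\epsilon_iz_i\|\ge t)\le C\varsigma^2/t^2$ for all $t>0$. Hence $\mathbb E\|\sum\epsilon_iz_i\|\le C\varsigma$, and Kahane's inequality completes the proof. □

## 3. The Existence Theorems

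**Theorem 3.1.** *Let $E$ be any real Banach space, let Assumption 2.2 hold, and let $N$ be $\eta$-pseudomonotone with modulus $\omega$. Suppose that one of the following holds:*

(C1) *$N$ is Lipschitz, and either $K$ has an interior point or $E$ has type 2;*

(C2) *$\limsup_{t\downarrow0}\omega(t)/t^{\max\{3,\,2+2\nu\}}=\infty$;*

(C3) *$N$ is $\eta$-cocoercive of order $q>2$, and $\limsup_{t\downarrow0}\omega(t)/t^{2q/(q-2)}=\infty$;*

(C4) *$N$ is $\eta$-cocoercive of order $q$, where either $q=2$, or $q<3$ and $\eta(v,u)=v-u$.*

*Then every bounded closed convex subset of $K$ is super weakly compact.*

*Proof.* Suppose that such a subset $D$ is not super weakly compact. Take $\theta$ and $\|\cdot\|_\circ$ from Lemma 2.5, and let $M=\sup_{D\times D}|f|<\infty$. We shall describe $f$ on certain finite configurations by one real function $g$, and then show that (C1)–(C4) all fail.

*Step 1. Multipliers.* Fix $m\ge2$ and a large $n$, to be specified below. Choose $z_1,\dots,z_n$ by Lemma 2.5(iii) with $\varepsilon=1/m$. For a probability vector $\mu$ on $\{1,\dots,n\}$, write $z(\mu)=\sum\mu_iz_i$.

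A set $c=\{c_1<\dots<c_{m-1}\}\subset\{1,\dots,n-1\}$ determines the integer intervals $B_k^c=(c_{k-1},c_k]$, $1\le k\le m$, where $c_0=0$ and $c_m=n$. We call them *blocks*. Apply Lemma 2.6 to $f$ on the compact convex set
$$\{z(\mu):\mu(B_k^c)=1/m\text{ for all }k\},$$
and let $u^c=z(\mu^c)$ be a solution, with $\mu^c(B_k^c)=1/m$.

The function $a\mapsto\min\{f(u^c,z(\mu)):\mu(B_k^c)=a_k\text{ for all }k\}$ is finite and convex on the simplex of $\mathbb R^m$, and it vanishes at the barycenter. Let $\lambda^c$ be a subgradient there, normalized by $\sum_k\lambda_k^c=0$. Then
$$f(u^c,z(\mu))\ge\sum_k\lambda_k^c\,\mu(B_k^c)\quad\text{for all }\mu.\tag{3.1}$$
In particular $\lambda_k^c\le M$, and so $\lambda^c\in[-mM,M]^m$.

Divide this cube into cubes of side at most $1/m$, and color $c$ according to the position of $\lambda^c$. By Ramsey's theorem, if $n$ is large in terms of $m$ and $M$, there is a set $S_m$ of $3m$ integers whose $(m-1)$-subsets all have the same color. Let $\lambda^{(m)}$ be the multiplier of one of them. For $c\subset S_m$, (3.1) holds with $\lambda^{(m)}$ in place of $\lambda^c$, up to an error $1/m$.

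For $c,c'\subset S_m$, put $\ell(c,c')=\sum_k\lambda_k^{(m)}\mu^{c'}(B_k^c)$. Apply (3.1) to $\mu^{c'}$ and to $(\mu^c+\mu^{c'})/2$, and use (2.5). This gives
$$f(u^c,u^{c'})\ge\ell(c,c')-\frac1m,\tag{3.2}$$
$$\min\{\ell(c,c'),\ell(c',c)\}\le-2\omega\big(\tfrac12\|u^c-u^{c'}\|\big)+\frac2m.\tag{3.3}$$

*Step 2. The limit function.* Pass to a subsequence of the integers $m$ along which the sets $\{(k/m,\lambda_k^{(m)}):1\le k\le m\}$ converge, in the Hausdorff sense, to a compact subset $\Gamma$ of $[0,1]\times[-\infty,M]$. Define
$$g(x)=\max\{y:(x,y)\in\Gamma\}.$$
This function is upper semicontinuous. If $k_m/m\to x$, then $\limsup\lambda_{k_m}^{(m)}\le g(x)$. For each $x$ we can fix $k_m(x)$ with $k_m(x)/m\to x$ and $\lambda_{k_m(x)}^{(m)}\to g(x)$. Fatou's lemma gives $\int_0^1g\ge0$, so $g$ is integrable.

Let $\mathcal I$ be a finite nonempty family of nondegenerate compact intervals in $(0,1)$, with disjoint interiors and with $g$ finite at their endpoints. The *run* of $c$ over $I=[a,b]\in\mathcal I$ is the set $\{c_k:k_m(a)\le k<k_m(b)\}$. An *arrangement* is a choice of $c^1,c^2,c^3\subset S_m$, for all large $m$, such that

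- the $3|\mathcal I|$ runs have disjoint convex hulls and appear in an order independent of $m$;
- $c_k^1=c_k^2=c_k^3$ for every index $k$ not used in a run.

Write $u^i,\mu^i,B_k^i$ for the objects belonging to $c^i$, and set
$$d=\limsup_m\max_{i=2,3}\|u^i-u^1\|,\qquad d^*=\limsup_m\max_{i=2,3}\|F(u^i)-F(u^1)\|.$$

Call $B_k^i$ a *corner* block if $k=k_m(x)$ for an endpoint $x$. Call it an *inner* block of $I=[a,b]$ if $k_m(a)<k<k_m(b)$, and an *outer* block in the remaining cases. The outer blocks are common to $c^1,c^2,c^3$. For $i\ne j$, the convex hull of the run of $c^j$ over $I$ contains no point of $c^i$. The run therefore lies in one block of $c^i$, which can be neither inner nor outer. Let $x_{ij}(I)$ be the endpoint belonging to this corner block. We claim that
$$\liminf_m\ell(c^i,c^j)\ge\sum_{I\in\mathcal I}\int_I\big(g(x_{ij}(I))-g(y)\big)\,dy.\tag{3.4}$$

Indeed, $\ell(c^i,c^j)=\sum_k\lambda_k^{(m)}(\mu^j(B_k^i)-1/m)$, and the outer terms vanish. The $\mu^j$-mass of the corner block of $c^i$ at $x$ tends to the total length of the intervals $I$ with $x_{ij}(I)=x$. Thus the corner terms tend to $\sum_I|I|\,g(x_{ij}(I))$.

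Each inner block of $c^i$ lies in a corner block of $c^j$. Hence, for these blocks, the numbers $w_k=m\mu^j(B_k^i)$ belong to $[0,1]$ and have sum at most $2|\mathcal I|$. For every $M'>0$ it follows that
$$\frac1m\sum_{\rm inner}(1-w_k)\lambda_k^{(m)}\le\frac1m\sum_{\rm inner}\max\{\lambda_k^{(m)},-M'\}+\frac{2|\mathcal I|M'}m.$$
Apply Fatou's lemma, and then let $M'\to\infty$. This proves (3.4).

*Step 3. A nontransitive arrangement.* For $I=[a,b]$ put
$$X(I)=\int_I(g(b)-g),\qquad Y(I)=\int_I(g(a)-g),$$
and extend $X,Y$ additively to families. Split $\mathcal I$ into two families $\mathcal P,\mathcal Q$, and take the intervals from left to right. Over an interval of $\mathcal P$, place the three runs in the order $1,2,3$. Over an interval of $\mathcal Q$, use the order $2,3,1$. This pattern is borrowed from nontransitive dice, and $S_m$ has enough points to realize it.

By (3.4), for $i=2,3$,
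$$\begin{gathered}\liminf\ell(c^1,c^i)\ge X(\mathcal P)+Y(\mathcal Q),\qquad\liminf\ell(c^i,c^1)\ge Y(\mathcal P)+X(\mathcal Q),\\ \liminf\ell(c^2,c^3)\ge X(\mathcal I).\end{gathered}$$
Between the runs of $c^1$ and $c^2$ over $I$, the partial sums of $\mu^1$ and $\mu^2$ differ by $|I|+o(1)$. Put
$$\sigma=\min\{X(\mathcal P)+Y(\mathcal Q),\ Y(\mathcal P)+X(\mathcal Q)\}.$$
Lemma 2.5(ii), inequality (3.3), and (2.4) with (3.2) give, respectively,
$$d\ge\theta\max_{I\in\mathcal I}|I|,\qquad 0<2\omega(d/3)\le-\sigma,\qquad X(\mathcal I)+2\sigma\le3\delta\,d\,d^*.\tag{3.5}$$
We also have $d^*\le\alpha d^\nu$. If $N$ is $\eta$-cocoercive of order $q$, then (2.3) and (3.2) give
$$\tau(d^*)^q\le-2\sigma.\tag{3.6}$$

*Step 4. Regularity of $g$.* For a single interval, $\sigma<0$ means that
$$\min\{g(a),g(b)\}<\frac1{b-a}\int_a^bg.\tag{3.7}$$
Suppose that $0<a<x<b<1$ and $g(x)<s=\min\{g(a),g(b)\}$. Then the closure of the component of the open set $\{g<s\}$ containing $x$ violates (3.7). So $g$ is quasiconcave on $(0,1)$, and, being integrable, it is finite there. By (3.7) it is constant on no interval. Hence it is strictly monotone on some nondegenerate compact interval $J\subset(0,1)$.

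Reversing the order of all coordinates preserves Lemma 2.5 and replaces $g(x)$ by $g(1-x)$. We may therefore assume that $g$ increases on $J$. Choose points $a_0<b_0$ of differentiability in the interior of $J$, and an open interval $J_0\subset J$ to the left of $a_0$. Put $\kappa=g(b_0)-g(a_0)>0$.

For small $s>0$ let $r=\lfloor(b_0-a_0)/s\rfloor$. For $y\in[0,s]$, let $\mathcal Q_y$ consist of $r$ consecutive intervals of length $s$ starting at $a_0+y$. Differentiability at $a_0$ and $b_0$ yields $X(\mathcal Q_y)-Y(\mathcal Q_y)=\kappa s+O(s^2)$, uniformly in $y$, and
$$\frac1s\int_0^sX(\mathcal Q_y)\,dy=\frac1s\int_0^s\!\!\int_y^s\big(g(a_0+rs+y')-g(a_0+y')\big)\,dy'dy=\frac{\kappa s}2+O(s^2).$$
Thus one of these families, say $\mathcal Q$, satisfies $X(\mathcal Q)\ge\kappa s/2-Cs^2$ and $Y(\mathcal Q)\ge-\kappa s/2-Cs^2$.

For $I=[x-t,x+t]\subset J_0$ with $t$ small, define
$$\Delta_t(x)=g(x+t)-g(x-t),\qquad e_t(x)=t\big(g(x+t)+g(x-t)\big)-\int_Ig.$$
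Then $X(I)=e_t+t\Delta_t$ and $Y(I)=e_t-t\Delta_t$. Take $\mathcal P=\{I\}$ and the family $\mathcal Q$ above with $s=2t\Delta_t/\kappa$. We get $0>\sigma\ge e_t-Cs^2$, and so $e_t\le Ct^2\Delta_t$ with $C$ independent of $x$ and $t$.

As $t\downarrow0$, we have $t^{-3}e_t\to\frac23g''$ and $t^{-1}\Delta_t\to2g'$ in the sense of distributions. Thus $Cg'-g''$ is a nonnegative distribution on $J_0$. Since $g'$ is a measure, $g''$ is a Radon measure on $J_0$. The monotone function $g$ is consequently locally Lipschitz there.

As $g$ is strictly increasing, we can fix a Lebesgue point $x\in J_0$ of $g'$ at which $g$ is differentiable and
$$g'(x)>0,\qquad|g''|\big((x-t,x+t)\big)=O(t).\tag{3.8}$$

*Step 5. Conditions* (C2)–(C4) *fail.* Let $I^-=[y-t,y]$ and $I^+=[y,y+t]$ lie in $J_0$. The numbers $X(I^-)+Y(I^+)$ and $Y(I^-)+X(I^+)$ are the errors of the midpoint and trapezoidal rules for $g$ on $[y-t,y+t]$. Each therefore has absolute value at most
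$$\tfrac12t^2\,|g''|\big((y-t,y+t)\big).\tag{3.9}$$

First take $y=x$, $\mathcal P=\{I^-\}$ and $\mathcal Q=\{I^+\}$. Then $|\sigma|\le Ct^3$, and (3.5) shows that
$$\omega(t)=O(t^3)\quad(t\downarrow0).\tag{3.10}$$

Suppose in addition that $\eta(v,u)=v-u$. Both sides of (3.1) are then affine in $\mu$ and agree at $\mu^c$. Hence they agree whenever $\operatorname{supp}\mu\subset\operatorname{supp}\mu^c$. Let $\pi$ be the normalized restriction of $\mu^2$ to its inner blocks of $I^-$. Then
$$\liminf_m f(u^1,z(\pi))\ge g(x),\qquad\limsup_m f(u^2,z(\pi))\le\frac1t\int_{I^-}g.$$
Since $\langle F(u^1)-F(u^2),z-u^1\rangle=f(u^1,z)-f(u^2,z)+f(u^2,u^1)$, we find
$$d^*\operatorname{diam}D\ge X(I^-)/t+\sigma=\tfrac12g'(x)t+o(t).$$
By (3.6), cocoercivity of order $q<3$ is impossible for this $\eta$.

Return to a general $\eta$. Fix $[a,b]\subset J_0$ with $a<b$, and divide it into $2r$ intervals of length $t=(b-a)/(2r)$. Assign them alternately to $\mathcal P$ and $\mathcal Q$. Summing (3.9) gives $|\sigma|\le Ct^2$. Moreover,
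$$X(\mathcal I)-Y(\mathcal I)=t\,(g(b)-g(a)),\qquad X(\mathcal I)+Y(\mathcal I)\ge2\sigma.$$
Thus (3.5) yields, for all large $r$,
$$d\,d^*\ge t/C,\qquad\omega(d/3)\le Ct^2.\tag{3.11}$$
From $d^*\le\alpha d^\nu$ we get $d\ge t^{1/(1+\nu)}/C$. Consecutive values of $t$ have bounded ratio and $\omega$ is nondecreasing, so $\omega(s)=O(s^{2+2\nu})$ as $s\downarrow0$. Together with (3.10), this excludes (C2).

Under cocoercivity of order $q$, (3.6) and (3.11) give $d\ge t^{1-2/q}/C$. For $q>2$ this implies $\omega(s)=O(s^{2q/(q-2)})$. For $q=2$ it forces $\omega$ to vanish at a positive number. Hence (C3) and (C4) fail as well.

*Step 6. Condition* (C1) *fails.* Assume (C1). By Lemma 2.7, $E$ has type 2. Let $h_1=0$, and let $h_2,h_3\in C^1[0,1]$ vanish at 0 and 1. With $x$ as in (3.8), take $[x,x+\varrho]\subset J_0$. For small $\varepsilon>0$, the functions
$$U_i(s)=x+\varrho s+\varepsilon h_i(s)$$
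are increasing diffeomorphisms of $[0,1]$ onto $[x,x+\varrho]$.

Let $\mathcal I$ divide this interval into $r$ parts of length $t=\varrho/r$. Give the run of $c^i$ over $I$ the *time* $U_i^{-1}(\max I)$, and arrange all runs in the order of their times, breaking ties by $i$. Then $|x_{ij}(I)-U_i(U_j^{-1}(\max I))|\le t$. As $r\to\infty$, the right side of (3.4) therefore tends to
$$G_{ij}=\int_0^1g(U_i)\,(U_j'-U_i')\,ds.$$
By (2.4) and (3.2),
$$G_{12}+G_{23}+G_{31}\le3\alpha\delta\limsup_{r\to\infty}d^2.\tag{3.12}$$

To estimate $d$, fix an integer $L$ and put
$$[h]_L=\big\|\big(h(l/L)-h((l-1)/L)\big)_{l=1}^L\big\|_\circ.$$
The complement of the outer blocks is an integer interval. For large $r$, cut it into successive pieces $W_1,\dots,W_L$, making the $l$th cut just after the last run of time at most $l/L$, for $1\le l<L$. As $m\to\infty$,
$$\mu^i(W_l)=U_i(l/L)-U_i((l-1)/L)+O(t)+o(1).$$

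Let $\bar a$ be the vector that places the number $(\mu^i-\mu^1)(W_l)$ at one point of each $W_l$. Then $\mu^i-\mu^1-\bar a$ has zero sum on every $W_l$ and on every outer block. Its $\ell_1$-norm is $O(1/L+t)+o(1)$ on the former and at most $2/m$ on the latter. Parts (i), (iii) and (iv) of Lemma 2.5 now give
$$\limsup_{r\to\infty}d\le\varepsilon\max\{[h_2]_L,[h_3]_L\}+CL^{-1/2}.\tag{3.13}$$

The left side of (3.12) equals
$$\varepsilon\int_0^1\Big(\big(g(U_2)-g(U_1)\big)(h_3'-h_2')-\big(g(U_3)-g(U_1)\big)h_3'\Big)ds.$$
Insert (3.13) in (3.12), let $L\to\infty$, and divide by $\varepsilon^2$. Let $\varepsilon\to0$, using dominated convergence, and then let $\varrho\to0$, using the choice of $x$. Since $\int h_ih_i'=0$, we obtain
$$g'(x)\int_0^1h_2h_3'\,ds\le3\alpha\delta\liminf_{L\to\infty}\big([h_2]_L^2+[h_3]_L^2\big).\tag{3.14}$$

We contradict (3.14) by the logarithmic divergence that also underlies the unboundedness of triangular truncation [18]. With independent standard Gaussian variables $\gamma_j,\tilde\gamma_j$, take
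$$h_2(s)=\sum_{j=1}^k\frac{\gamma_j\sin2\pi js+\tilde\gamma_j(1-\cos2\pi js)}{2\pi j},\qquad h_3(s)=\sum_{j=1}^k\frac{\gamma_j(1-\cos2\pi js)-\tilde\gamma_j\sin2\pi js}{2\pi j}.$$
Then $\mathbb E\int h_2h_3'=\sum_{j\le k}1/(2\pi j)$.

By Bessel's inequality, the vector of the $L$ increments of $h_i$ has covariance at most $L^{-1}$ times the identity. Adding an independent centered Gaussian vector makes the covariance equal to this bound. Jensen's inequality and Lemma 2.5(iv) then give $\mathbb E[h_i]_L^2\le C$, independently of $k$ and $L$. By (3.14) and Fatou's lemma, $g'(x)\sum_{j\le k}1/j\le C$ for every $k$. This is impossible, and the theorem is proved. □

**Theorem 3.2.** *Let $E$ be any real Banach space, and let Assumption 2.2 and one of* (C1)–(C4) *hold. Suppose that either*

(i) *$N$ is $\eta$-monotone with modulus $\omega$; or*

(ii) *$N$ is $\eta$-pseudomonotone with modulus $\omega$, $\varphi=0$, and either $K$ is bounded or $\limsup_{t\to\infty}\omega(t)/t=\infty$.*

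*Then* (2.1) *has a solution. Its component $\hat u\in K$ is unique, and $(\hat u,x,y)$ is a solution for all $x\in\widetilde T(\hat u)$ and $y\in\widetilde A(\hat u)$.*

*Proof.* In both cases Theorem 3.1 applies, and
$$\Phi(u,v)\ge0\ \Longrightarrow\ \Phi(v,u)\le-\omega(\|u-v\|).\tag{3.15}$$
This gives uniqueness. Fix $v_0\in K$ and put $D_R=\{v\in K:\|v-v_0\|\le R\}$. This set is weakly compact, so Lemma 2.6 provides $u\in D_R$ with $\Phi(u,\cdot)\ge0$ on $D_R$. If $\|u-v_0\|<R$, convexity extends the inequality to $K$. It remains to choose $R$ so that $\|u-v_0\|=R$ is impossible, which is trivial for bounded $K$.

The function $\Phi(v_0,\cdot)$ has a continuous affine minorant, so $\Phi(v_0,v)\ge-C_0(1+\|v-v_0\|)$ for some $C_0>0$. In case (ii), choose $R$ with $\omega(R)>C_0(1+R)$ and apply (3.15) with $v=v_0$.

In case (i), choose an integer $R>2C_0/\omega(1)$. Suppose that $\|u-v_0\|=R$, and put $v_k=v_0+k(u-v_0)/R$. By (2.3) and convexity,
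$$\Phi(v_k,v_{k-1})\le-\Phi(v_{k-1},v_k)-\omega(1),\qquad-\Phi(v_k,v_{k+1})\le\Phi(v_k,v_{k-1}).$$
Induction gives $\Phi(u,v_{R-1})\le2C_0-R\omega(1)<0$, a contradiction. The last assertion follows from Remark 2.3. □

**Remark 3.3.** We read [7, Theorem 3.1] with $K$ closed and $\varphi$ finite on $K\times K$, as its proof requires. There $N$ is $\eta$-cocoercive with constant $\tau$ in its first argument, and $\alpha$-Lipschitz and $\eta$-strongly monotone with constant $\beta$ in its second. So $N$ is Lipschitz with constant $\alpha+\delta/\tau$ and $\eta$-monotone with modulus $\beta t^2$, and Assumption 2.2 holds.

Theorem 3.2 removes from that result both reflexivity and the weak lower semicontinuity condition [7, Assumption 2.9(c)]. By (C1), $\beta t^2$ may then be replaced by any modulus. In this case the interior point forces $E$ to be superreflexive and of type 2. By (C2), the interior point may be dropped as well if the modulus is $\beta t^p$ with $p<4$.

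We next show that the exponents are optimal.

**Theorem 3.4.** *For every $p\in[3,6]$ there are a Banach space $E$, a nonempty bounded closed convex set $K\subset E$, a mapping $F:K\to E^*$ and constants $\alpha,\beta>0$ such that* (2.2) *has no solution, although for all $u,v\in K$*
$$\langle F(u)-F(v),u-v\rangle\ge\beta\big(\|u-v\|^p+\|F(u)-F(v)\|^{2p/(p-2)}\big),$$
$$\|F(u)-F(v)\|\le\alpha\|u-v\|^{\min\{1,\,(p-2)/2\}}.$$

*Proof.* We use a version of the interpolation spaces of Pisier and Xu [19]. The operator is an upwind difference for the Burgers flux, plus a skew term.

*Step 1. The space.* For $w\in c_0$ put $V(w)=|w_1|+\sum_{i\ge1}|w_i-w_{i+1}|$, and let $Z=\{w\in c_0:V(w)<\infty\}$. For $w\in Z$, $s>0$ and $a>1$, define
$$V_s(w)=\inf\{V(z):z\in Z,\ \|w-z\|_\infty\le s\},\qquad|w|_a^a=\int_0^\infty s^{a-2}V_s(w)\,ds.$$
We have $\|w\|_\infty-s\le V_s(w)\le V(w)$, and $V_s(w)=0$ for $s\ge\|w\|_\infty$. Hence
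$$\frac{\|w\|_\infty^a}{a(a-1)}\le|w|_a^a\le\frac{V(w)\|w\|_\infty^{a-1}}{a-1}.\tag{3.16}$$
The function $|\cdot|_a^a$ is convex, even and homogeneous of degree $a$, so $|\cdot|_a$ is a norm. Write $a'=a/(a-1)$. For $1<a\le b$ and $V(w)\le2$,
$$|w|_b\le C|w|_a,\qquad|w|_a^{a'}\le C|w|_b^{b'}.\tag{3.17}$$
The first bound follows from $|w|_b^b\le\|w\|_\infty^{b-a}|w|_a^a$ and (3.16). For the second, split the integral at $t=|w|_b^{b'}$ to get $|w|_a^a\le Ct^{a-1}+t^{a-b}|w|_b^b\le Ct^{a-1}$.

Define $r$ by $r'=p/2$, so that $r,r'\in[3/2,3]$. Let $E$ be the completion of $(Z,|\cdot|_r)$, and let
$$K=\{u\in c_0:1\ge u_1\ge u_2\ge\dots\ge0\}.$$
For $u\in K$ put $u_0=1$. For $u,v\in K$ we have $V(u-v)\le2$. By (3.16), $K$ is bounded in $E$, and a Cauchy sequence in $K$ converges in $E$ to its uniform limit, which lies in $K$. So $K$ is closed.

*Step 2. The operator.* For $h\in Z$ set
$$\langle F(u),h\rangle=\sum_{i\ge1}h_i\big(u_i^2-u_{i+1}^2-2(u_{i-1}-u_{i+1})\big).\tag{3.18}$$
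Fix $u,v\in K$ and put $\xi=u+v$. Then $\langle F(u)-F(v),h\rangle=\Lambda(h,u-v)$, where, with the convention $w_0=0$,
$$\Lambda(h,w)=\sum_{i\ge1}h_i\big(\xi_iw_i-\xi_{i+1}w_{i+1}-2(w_{i-1}-w_{i+1})\big).$$
A direct estimate and summation by parts give
$$|\Lambda(h,w)|\le C\min\{\|h\|_\infty V(w),\ V(h)\|w\|_\infty\},\qquad h,w\in Z,\tag{3.19}$$
with an absolute constant. We deduce an inequality of the type due to Young [20]:
$$|\Lambda(h,w)|\le C|h|_r|w|_{r'}.\tag{3.20}$$

For $j\in\mathbb Z$ put $n_j=2^{-j}V_{2^j}(h)$. Choose $z^j\in Z$ with $\|h-z^j\|_\infty\le2^j$ and $V(z^j)\le2V_{2^j}(h)$. The differences $h^j=z^j-z^{j+1}$ satisfy $\|h^j\|_\infty\le3\cdot2^j$ and $V(h^j)\le4\cdot2^jn_j$. The sums $\sum_{i\ge j}h^i=z^j$ converge uniformly to $h$ as $j\to-\infty$, and their variations stay bounded. Decompose $w$ in the same way, with numbers $\tilde n_k$. By (3.19),
$$|\Lambda(h,w)|\le C\sum_{j,k}2^{j+k}\min\{n_j,\tilde n_k\}=C\int_0^\infty\Big(\sum_{n_j>y}2^j\Big)\Big(\sum_{\tilde n_k>y}2^k\Big)dy.$$
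Since $V_s$ is nonincreasing in $s$,
$$\int_0^\infty\Big(\sum_{n_j>y}2^j\Big)^rdy\le2^r\sum_j2^{jr}n_j\le C|h|_r^r.$$
The same holds for $w$ with exponent $r'$, and Hölder's inequality gives (3.20).

Now $0\in K$ and $\langle F(0),h\rangle=-2h_1$. Thus $F$ maps $K$ into $E^*$, and
$$\|F(u)-F(v)\|\le C|u-v|_{r'}.\tag{3.21}$$
By (3.17), $F$ is Lipschitz if $r\le2$, and Hölder with exponent $r'/r=(p-2)/2$ if $r\ge2$.

*Step 3. Monotonicity and cocoercivity.* Let $w=u-v$. We have $\sum w_i(w_{i-1}-w_{i+1})=0$ and $\xi_i-\xi_{i+1}\ge|w_i-w_{i+1}|$. Therefore
$$2\Lambda(w,w)=\xi_1w_1^2+\sum_i(\xi_i-\xi_{i+1})w_i^2+\sum_i\xi_{i+1}(w_i-w_{i+1})^2\ge\sum_iw_i^2|w_i-w_{i+1}|.$$
For $z_i=\operatorname{sgn}(w_i)\max\{|w_i|-s,0\}$,
$$V_s(w)\le V(z)=\sum_i\big(|z_i-z_{i+1}|+|z_i|-|z_{i+1}|\big)\le2\sum_{|w_i|>s}|w_i-w_{i+1}|.$$
Multiplying by $s$ and integrating gives $|w|_3^3\le2\Lambda(w,w)$. By (3.17) with $b=3$,
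$$|w|_r^{2r'}+|w|_{r'}^{2r}\le C\Lambda(w,w).$$
Since $2r'=p$ and $2r=2p/(p-2)$, this and (3.21) prove the first inequality of the theorem.

*Step 4. Unsolvability.* Given $u\in K$, define $v\in K$ by $v_i=u_{i-1}$. The coefficient of $h_i$ in (3.18) is at most $-2(u_{i-1}-u_i)$. Hence
$$\langle F(u),v-u\rangle\le-2\sum_i(u_{i-1}-u_i)^2<0,$$
because $\sum_i(u_{i-1}-u_i)=1$. □

**Corollary 3.5.** *Fix a modulus $\omega$, $\nu\in(0,1]$ and $q\in[2,\infty]$. Consider all problems* (2.2)*, on nonempty closed convex subsets of Banach spaces, in which $F$ is monotone with modulus $\omega$, $\nu$-Hölder, and cocoercive of order $q$. For $q=\infty$, omit the last requirement and read $2q/(q-2)$ as 2. All these problems are solvable if and only if either $q<3$, or $q\ge3$ and*
$$\limsup_{t\downarrow0}\frac{\omega(t)}{t^{p_*}}=\infty,\qquad p_*=\max\Big\{3,\ 2+2\nu,\ \frac{2q}{q-2}\Big\}.$$
*In particular, the critical exponent for Lipschitz operators is 4.*

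*Proof.* Sufficiency follows from Theorem 3.2. If the condition fails, then $p_*\in[3,6]$. Take the example of Theorem 3.4 with $p=p_*$. Its Hölder exponent is at least $\nu$, and its order of cocoercivity is at most $q$. Since $K$ and $F(K)$ are bounded, it has the required Hölder and cocoercivity properties. Finally, $\omega(t)\le Ct^{p_*}$ on $[0,\operatorname{diam}K]$, so a positive multiple of $F$ is monotone with modulus $\omega$. □

## 4. Convergence Analysis

### 4.1. Auxiliary Problem and Algorithm

Assume the hypotheses of Theorem 3.2, and let $D=D_R$ be the set chosen in its proof. It contains $\hat u$, and its radius depends only on the data. A *kernel* is a convex function $\psi:E\to\mathbb R$ that is Lipschitz on bounded sets and uniformly convex on $D$. A kernel need not be differentiable, so we carry a subgradient from one step to the next, following Kiwiel [21].

Given $\rho>0$, $u\in D$, $u^*\in\partial\psi(u)$, $x\in\widetilde T(u)$ and $y\in\widetilde A(u)$, the auxiliary problem is to find $w\in D$ and $w^*\in\partial\psi(w)$ such that
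$$\rho\langle N(x,y),\eta(v,w)\rangle+\langle w^*-u^*,v-w\rangle+\rho\varphi(u,v)-\rho\varphi(u,w)\ge0,\quad\forall v\in D.\tag{4.1}$$

**Theorem 4.1.** *Under the hypotheses of Theorem 3.2, a kernel exists. For every kernel,* (4.1) *has a solution, and its component $w$ is unique.*

*Proof.* Theorem 3.1 and Lemma 2.4(i) give a kernel. By additivity of $\eta$, (4.1) reads
$$\rho\big(\Phi(u,v)-\Phi(u,w)\big)+\langle w^*-u^*,v-w\rangle\ge0,\quad\forall v\in D.\tag{4.2}$$
Since $\psi$ is continuous on $E$, the subdifferential sum rule shows that this holds for some $w^*\in\partial\psi(w)$ exactly when $w$ minimizes $\rho\Phi(u,\cdot)+\psi-u^*$ over $D$. This function is strictly convex and weakly lower semicontinuous on the weakly compact set $D$. □

We also need a rule for selecting from the cut sets. For each $x\in E^*$ and each nonempty closed $S\subset E^*$, fix a point $\Pi(x,S)\in S$ within distance $2\operatorname{dist}(x,S)$ of $x$. Given nonempty bounded closed sets $S_0,\dots,S_n$ and $x_0\in S_0$, let $k(j,n)$ be the least $k\le n$ such that $\{S_k,\dots,S_n\}$ has $H$-diameter at most $2^{-j}$. Put
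$$x_{n,-1}=x_0,\qquad x_{n,j}=\Pi(x_{n,j-1},S_{k(j,n)})\quad(0\le j\le n),\qquad x_n=\Pi(x_{n,n},S_n).\tag{4.3}$$

As in [4, 10], the algorithm uses vanishing steps.

**Algorithm 4.2.** Fix a kernel $\psi$ and numbers $\rho_n>0$ with $\rho_n\to0$ and $\sum\rho_n=\infty$. Choose $u_0\in D$, $u_0^*\in\partial\psi(u_0)$, $x_0\in\widetilde T(u_0)$ and $y_0\in\widetilde A(u_0)$. For $n\ge0$, let $(u_{n+1},u_{n+1}^*)$ solve (4.1) with the data $(\rho_n,u_n,u_n^*,x_n,y_n)$. Select $x_{n+1}$ by (4.3) with $S_k=\widetilde T(u_k)$, and select $y_{n+1}$ in the same way from the sets $\widetilde A(u_k)$.

### 4.2. Convergence Theorem

**Theorem 4.3.** *Assume the hypotheses of Theorem 3.2, and let $\varphi$ be weakly continuous or uniformly continuous on $D\times D$. Then the sequence $\{u_n\}$ of Algorithm 4.2 converges strongly to $\hat u$. If $\widetilde T$ and $\widetilde A$ are $H$-continuous at $\hat u$, then $(u_n,x_n,y_n)$ converges strongly to a solution of* (2.1).

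*Proof.* A weakly continuous function on the weakly compact set $D\times D$ is uniformly continuous for the weak uniformity, and hence for the norm. In either case, therefore, $\Phi$ is uniformly continuous and bounded on $D\times D$. Put
$$B_n(v)=\psi(v)-\psi(u_n)-\langle u_n^*,v-u_n\rangle.$$
The subgradient inequality and the Lipschitz property of $\psi$ give a constant $C_1$ such that, for $v\in D$,
$$\psi(v)+\psi(u_n)-2\psi\big(\tfrac{v+u_n}2\big)\le B_n(v)\le C_1\|v-u_n\|.\tag{4.4}$$
Taking $v=u_n$ in (4.2), we obtain
$$B_n(u_{n+1})\le\langle u_{n+1}^*-u_n^*,u_{n+1}-u_n\rangle\le-\rho_n\Phi(u_n,u_{n+1})\longrightarrow0.$$
By (4.4) and uniform convexity, $\|u_{n+1}-u_n\|\to0$. Hence $\varepsilon_n=|\Phi(u_n,u_{n+1})|\to0$.

Let $\Delta_n=B_n(\hat u)$. Taking $v=\hat u$ in (4.2) and using (3.15) and (4.4), we get
$$\begin{aligned}\Delta_n-\Delta_{n+1}&=B_n(u_{n+1})+\langle u_{n+1}^*-u_n^*,\hat u-u_{n+1}\rangle\\&\ge\rho_n\big(\Phi(u_n,u_{n+1})-\Phi(u_n,\hat u)\big)\ge\rho_n\big(\omega(\Delta_n/C_1)-\varepsilon_n\big).\end{aligned}$$
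Fix $a>0$. For large $n$ we have $\Delta_{n+1}\le\Delta_n+a$, and $\Delta_{n+1}\le\Delta_n-\frac12\rho_n\omega(a/C_1)$ whenever $\Delta_n\ge a$. Since $\sum\rho_n=\infty$, the sequence falls below $a$ at some such $n$ and afterwards stays below $2a$. Thus $\Delta_n\to0$, and $u_n\to\hat u$ by (4.4).

Now suppose that $S_n=\widetilde T(u_n)$ converges to $\widetilde T(\hat u)$. For fixed $j$, the index $k(j,n)$ is nondecreasing and bounded in $n$, so it is eventually constant. By induction on $j$, so is $x_{n,j}$. Since $k(j,n)\le k(j+1,n)\le n$, rule (4.3) gives
$$\|x_n-x_{n,j}\|\le\sum_{i=j}^n2^{1-i}\le2^{2-j}.$$
Hence $\{x_n\}$ is a Cauchy sequence, and its limit belongs to $\widetilde T(\hat u)$. The same argument applies to $\{y_n\}$. The limit triple solves (2.1) by Theorem 3.2. □

**Remark 4.4.** (i) Theorem 4.3 reaches the conclusion of [7, Theorem 4.3] without assuming reflexivity or the existence of an $\eta$-strongly convex differentiable kernel. It allows all the moduli of Theorem 3.2, and it weakens $H$-Lipschitz continuity of the cut sets to $H$-continuity. The algorithm differs from that of [7], whose step is constant. Our kernel comes from a renorming theorem and is not explicit in general, and we claim no rate of convergence.

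(ii) In reflexive spaces the existence statements follow from the standard theory. The contribution of Section 3 is to obtain them without assuming any compactness, and to show where this ceases to be possible.

(iii) The sets in Theorem 3.4 have empty interior. We have not determined the optimal moduli for $\nu<1$ when $K$ has an interior point, nor for $2<q<3$ when $\eta$ is nonlinear.
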